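# Minty solution sets, global minimizers and descent trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract:** Crespi, Ginchev and Rocca proved that, for a lower semi-continuous function with closed domain, the solution set $C$ of the Minty variational inequality is a closed convex subset of the kernel of the set $M$ of global minimizers. We determine how far this can be improved. In a separable normed space, a closed set $M$ and a nonempty set $C\subseteq\ker M$ arise in this way if and only if $C$ is an intersection of closed half-spaces whose boundary hyperplanes are not contained in $M$. Each such pair comes from a Lipschitz function which is star-convex at every point of $C$, and in $\mathbb R^n$ also from a $C^\infty$ function with this star-convexity. For $n\ge2$ and compact $C$, we characterize, up to parameterization, the gradient trajectories of these smooth functions. Finally, for each $p>2$ we give an explicit smooth function on $\mathbb R^2$, star-convex at the origin, whose nonconstant trajectories all have length at least of order $(\log t)^{1/p}$ at time $t$. No exponent $1/p\ge1/2$ is possible. For one of these functions, gradient descent, the extragradient method and Nesterov's method, with small constant steps, fail to converge from every non-optimal point close enough to the minimizers.

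**Key words:** Minty variational inequality, Increase along rays, Kernel, Star-convex function, Gradient flow.

**Math. Subject Classification:** 49J40, 52A30, 90C26, 90C30.

## 1 Introduction

When the operator of a Minty variational inequality [1] has a primitive $f$, each solution minimizes $f$, while a minimizer need not be a solution. In this paper we describe the possible gaps between the two sets, and their effect on descent methods.

Let $\mathbf E$ be a real normed space and let $f:\mathbf E\to\mathbb R\cup\{+\infty\}$ be proper. With $f'_-$ denoting the lower Dini directional derivative, the problem studied in [2] is to find $x^*\in\operatorname{dom}f$ such that

$$GMVI\qquad\qquad f'_-(x,x^*-x)\le0,\quad\forall x\in\operatorname{dom}f .$$

We write $SOL(f)$ for its solution set and $GM(f)$ for the set of global minimizers of $f$. The *kernel* of a set $M$ is $\ker M=\{c\in M:[c,x]\subseteq M\ \forall x\in M\}$, and $d_M$ is the distance to $M$. A function *increases along rays from* $c$ if it is nondecreasing on every ray starting at $c$. "Smooth" means $C^\infty$. Our starting point is the following result.

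**Theorem 1.1** ([2], Proposition 3.1 and Theorems 3.1, 3.3, 5.1) *Let $f$ be lower semi-continuous (for short, l.s.c.) with closed domain. A point $c\in\operatorname{dom}f$ lies in $SOL(f)$ if and only if $f$ increases along rays from $c$. The set $SOL(f)$ is closed and convex, and*

$$SOL(f)\subseteq\ker GM(f)\subseteq GM(f). \tag{1}$$

*If $f$ is quasi-convex, the three sets coincide.*

Example 4.1 of [2] is a discontinuous function for which both inclusions are strict. In Section 2 we show that, in separable spaces and when solutions exist, exactly one further restriction holds. In Section 3 we prescribe a gradient trajectory together with the two sets. In Section 4 we prove a lower bound, with optimal exponent, on the length of trajectories.

The link between Minty solutions and increase along rays has been developed in [3, 4, 5], and its algorithmic side in [6, 7]. The closest antecedent of Section 2 known to us is the work of Post [8] and Klee [9] on which convex sets are kernels of nonconvex sets. There only one set is prescribed. Azagra and Ferrera [10] realize the case $C=M$ by smooth convex functions on separable Banach spaces.

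Bounded gradient trajectories of quasi-convex functions on $\mathbb R^n$ have finite length [11], and the inverse problem for trajectories of convex functions is treated in [12]. Nonconvergence is known for "Mexican hat" functions, both for the flow [13] and for gradient descent [14]. Those functions have no Minty solution. Brito, Lara and Yuan [15, Example 4.16] show that one Minty solution does not force proximal iterates to converge, but their operator is a rotation field and has no primitive.

## 2 Solution sets and sets of global minimizers

In this section $M\subseteq\mathbf E$ is closed, $\emptyset\ne C\subseteq\ker M$, and $U=\mathbf E\setminus M$.

**Definition 2.1** A function $f:\mathbf E\to[0,\infty)$ is *star-convex at* $c$ if $f(c+t(x-c))\le tf(x)$ for all $x$ and all $t\in[0,1]$. The class $\mathcal S(C,M)$ consists of the functions with zero set $M$ which are star-convex at each point of $C$.

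This is the usual notion [16], with the minimum normalized to zero. It is not required at every minimizer. For differentiable $f\geq0$ it is equivalent to $\langle\nabla f(x),x-c\rangle\ge f(x)$ for all $x$.

Star-convexity at $c$ implies increase along rays from $c$. It holds for nonnegative convex functions vanishing at $c$. It is preserved by sums, by multiplication with a nonnegative function increasing along rays from $c$, and by composition with a nondecreasing convex $\varphi$ such that $\varphi(0)=0$.

**Theorem 2.1** *Let $\mathbf E$ be separable. The following are equivalent.*

*(a) Some l.s.c. function $f$ with closed domain has $SOL(f)=C$ and $GM(f)=M$.*

*(b) $C$ is the intersection of a (possibly empty) family of closed half-spaces, none of which has its boundary hyperplane contained in $M$.*

*(c) Some Lipschitz $f\in\mathcal S(C,M)$ has $SOL(f)=C$.*

*If $\mathbf E=\mathbb R^n$, they are also equivalent to:*

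*(d) Some smooth $f\in\mathcal S(C,M)$ has $SOL(f)=C$.*

Fix two smooth functions on $\mathbb R$. The first, $\sigma$, is convex, vanishes on $(-\infty,0]$, and has $0<\sigma'\le1$ on $(0,\infty)$. The second, $\tau$, equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\tau'>0$ on $(-1,1)$ and $\tau(0)=1/2$.

For any smooth functions $h_j$ on $\mathbb R^n$ there are $\varepsilon_j>0$ such that $\sum\varepsilon_jh_j$ converges locally uniformly with all its derivatives. Coefficients denoted $\varepsilon_j$ are always taken this small. This standard device is also used in [10]. We need three lemmas.

**Lemma 2.1** *Let $\mathbf E$ be separable and assume (b). There are at most countably many bounded sets $Z_j$ covering $M\setminus C$, and continuous affine functions $\ell_j$, such that*

$$\sup_C\ell_j<0<\inf_{Z_j}\ell_j \tag{2}$$

*and each hyperplane $\{\ell_j=0\}$ meets both $M$ and $U$. Hence a continuous nonnegative function with zero set $M$ takes all sufficiently small positive values on each of these hyperplanes.*

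**Proof** Let $z\in M\setminus C$. By (b), some continuous affine $\ell$ is nonpositive on $C$, is positive at $z$, and vanishes somewhere in $U$. Since $U$ is open, subtracting a small constant preserves these properties and gives $\sup_C\ell<0$. For $c\in C$, the function $\ell$ also vanishes somewhere on $[c,z]\subseteq M$. Its infimum on a small open ball about $z$ is positive. By separability, countably many of these balls cover $M\setminus C$. The last assertion follows because hyperplanes are connected. □

**Lemma 2.2** *Let $\mathbf E=\mathbb R^n$ and let $C$ be closed and convex. For each $y\in U$ there is a smooth $h\ge0$, star-convex at each point of $C$, with $h(y)>0$ and with support at positive distance from $M$. Consequently $\mathcal S(C,M)$ contains a smooth function.*

**Proof** Let $Y\subseteq U$ be an open ball with centre $y$ and radius $2\delta$. Put $Q=\{t(y'-c):t\ge0,\ y'\in Y,\ c\in C\}$, a convex cone with nonempty interior. A point of $Y+Q$ has the form

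$$y''+t(y'-c)=\bar y+t(\bar y-c),\qquad \bar y=\frac{y''+ty'}{1+t}\in Y .$$

If it belonged to $M$, then so would $\bar y$, because $c\in\ker M$. Thus $Y+Q\subseteq U$.

Take a smooth $\eta\ge0$ with $\eta(y)>0$, supported within distance $\delta$ of $y$, and set $h_0(x)=\int_Q\eta(x-v)\,dv$. This function is smooth and positive at $y$. Its support is at distance at least $\delta$ from $M$, and it is nondecreasing in every direction of $Q$.

If $h_0(x)>0$, then $x\in Y+Q$, so $x-c\in Q$ for all $c\in C$. Hence $h_0$ increases along rays from each $c\in C$. Take $h=h_0\,\sigma(\ell)$, where $\ell$ is affine, nonpositive on $C$ and positive at $y$.

Finally, choose such functions $h_j$ with $\bigcup\{h_j>0\}=U$. Then $\sum\varepsilon_jh_j\in\mathcal S(C,M)$. □

**Lemma 2.3** *Let $f_0\in\mathcal S(C,M)$ be continuous. Suppose that $\sigma(f_0-1/i)$ is Lipschitz for every integer $i\ge1$ (respectively, that $\mathbf E=\mathbb R^n$ and $f_0$ is smooth on $U$). Then there is a smooth $\varphi$, with $\varphi'>0$ on $(0,\infty)$, such that $\varphi\circ f_0$ belongs to $\mathcal S(C,M)$ and is Lipschitz (respectively, smooth).*

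**Proof** In the second case each $\sigma(f_0-1/i)$ vanishes near $M$, so it is smooth. In both cases take $\varphi(s)=\sum_i\varepsilon_i\sigma(s-1/i)$ with sufficiently small $\varepsilon_i>0$. This function is convex and vanishes at $0$. □

**Proof of Theorem 2.1** Clearly (c) and (d) each imply (a).

Assume (a) and let $z\notin C$. There are $x$ and $y\in[z,x)$ with $f(y)>f(x)$. If $z\in\operatorname{dom}f$ this follows from Theorem 1.1, and otherwise we take $y=z$ and $x\in C$. By lower semi-continuity we may move $y$ slightly towards $x$. Thus $x=y+t(y-z)$ with $t>0$, and $y\notin M$.

We claim that $z-y$ is not in the closure of the convex cone $\{\lambda(c-y):\lambda\ge0,\ c\in C\}$. Suppose that $\lambda_k(c_k-y)=z-y+e_k$ with $e_k\to0$, and put $\mu_k=\lambda_kt/(1+\lambda_kt)$. Then

$$(1-\mu_k)x+\mu_kc_k=y+(1-\mu_k)te_k\longrightarrow y .$$

Since $f$ increases along rays from $c_k$, its values at these points are at most $f(x)$. Hence $f(y)\le f(x)$, a contradiction.

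By the Hahn–Banach theorem, some continuous linear functional $g$ is nonpositive on this cone and positive at $z-y$. The half-space $\{g(\cdot-y)\le0\}$ contains $C$ and excludes $z$, and its boundary contains $y\notin M$. This proves (b).

Now assume (b). If $M=\mathbf E$, then $C=\mathbf E$ and $f=0$ serves. Otherwise we start from a function $F\in\mathcal S(C,M)$. For (d) we take the one given by Lemma 2.2. For (c) we take $F=d_M$, which is star-convex at $c\in C$ because $c+t(M-c)\subseteq M$ for $t\in[0,1]$. We will exclude each set $Z_j$ by altering $F$ on its own band of levels.

By Lemma 2.1, choose $x_j$ with $\ell_j(x_j)=0$ such that the values $t_j=F(x_j)$ satisfy $0<t_{j+1}<t_j/4$. For constants $\kappa_j\ge1/|\sup_C\ell_j|$, put

$$g_j=\tau\Big(\frac{4F}{t_j}-4+\tau(\kappa_j\ell_j)\Big),\qquad f_0=F\cdot\Big(1+\sum_{j\ge1}2^{-j}g_j\Big).$$

On a ray from $c\in C$, either $\ell_j$ is nondecreasing or $\tau(\kappa_j\ell_j)$ vanishes identically. So each $g_j$ increases along rays from $c$. Therefore $f_0\in\mathcal S(C,M)$, and $F\le f_0\le2F$.

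We have $g_j=0$ where $F\le t_j/2$, and $g_j=1$ where $F\ge5t_j/4$. Thus only finitely many $g_j$ are nonconstant on any set $\{F>\delta\}$ with $\delta>0$, and none is nonconstant on $\{F>2t_1\}$. It follows that $f_0$ satisfies the relevant hypothesis of Lemma 2.3. Moreover, near $x_j$ all the $g_i$ with $i\ne j$ are constant.

Put $a_j=\inf_{Z_j}\ell_j>0$. Since $F$ is Lipschitz on bounded sets, there is $K_j$ such that, for $z\in Z_j$ and $s\in[0,1]$,

$$F(x_j+s(z-x_j))\ge t_j-K_js,\qquad \ell_j(x_j+s(z-x_j))\ge a_js .$$

Consequently

$$(f_0)'_-(x_j,z-x_j)\ge-2K_j+2^{-j}\tau'(1/2)\big(\kappa_j\tau'(0)a_jt_j-4K_j\big).$$

Choose $\kappa_j$ so large that the right-hand side is positive, and let $f=\varphi\circ f_0$ be given by Lemma 2.3. Then $f'_-(x_j,z-x_j)>0$ for $z\in Z_j$, so no point of $M\setminus C$ solves $GMVI$. Since $C\subseteq SOL(f)\subseteq M$ by Theorem 1.1, we get $SOL(f)=C$. □

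**Corollary 2.1** *If $\mathbf E$ is separable and $M$ contains no closed hyperplane, then every nonempty closed convex subset of $\ker M$ equals $SOL(f)$ for some Lipschitz $f$ with $GM(f)=M$.*

For such $M$, therefore, (1) cannot be improved. The next example shows that (b) is a real restriction in general.

**Example 2.1** Let $M=\{x\in\mathbb R^2:x_1\le2+|x_2|\}$. This is a union of two half-planes, each containing the closed unit disc $B$, so $B\subseteq\ker M$. Suppose that a half-plane $\{\langle g,x\rangle\le\beta\}$, with $|g|=1$, contains $B$ but not $z=(6/5,0)$. Then $1\le\beta<6g_1/5$, so $g_1>5/6>|g_2|$. Outside $M$ we get $\langle g,x\rangle>2g_1>\beta$, so the boundary line lies in $M$.

Thus, for every l.s.c. $f$ with closed domain and $GM(f)=M$, the inclusion $B\subseteq SOL(f)$ forces $z\in SOL(f)$. In particular, $B$ is never the solution set.

## 3 Solution sets and descent trajectories

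From now on $\mathbf E=\mathbb R^n$ is Euclidean and $n\ge2$. A *trajectory* of a smooth $f$ is a solution of $\dot x=-\nabla f(x)$ on $[0,\infty)$. For $c\in SOL(f)$, the distance $|x(t)-c|$ is nonincreasing along trajectories, see [17]. For $f\in\mathcal S(C,M)$ a strict form of this property holds. We show that, apart from the approach to $M$, it is the only restriction on the shape of a trajectory.

**Theorem 3.1** *Let $M$ be closed, and let $C\subseteq\ker M$ be nonempty and compact and satisfy (b). For a smooth curve $\gamma:[0,\infty)\to U$ with $\gamma'\neq0$ everywhere, the following are equivalent.*

*(i) $d_M(\gamma(t))\to0$, and $\langle\gamma'(t),c-\gamma(t)\rangle>0$ for all $t\ge0$ and $c\in C$.*

*(ii) After an increasing change of parameter, $\gamma$ is a trajectory of a smooth $f\in\mathcal S(C,M)$ with $SOL(f)=C$.*

Call a vector $\xi$ *admissible at* $x$ if $\langle\xi,x-c\rangle>1$ for all $c\in C$. Since $C$ is compact, this is an open condition on $(x,\xi)$. It is also convex in $\xi$.

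**Lemma 3.1** *Let $u,v$ be smooth on $U$ and let $N$ be relatively closed in $U$. Suppose that $\nabla u$ is admissible everywhere, that $v=0$ on $N$, and that $\nabla u+\nabla v$ is admissible on $N$. Then there is a smooth $\tilde u$ on $U$, with everywhere admissible gradient, such that $|\tilde u-u|\le1$ on $U$ and $\nabla\tilde u=\nabla u+\nabla v$ on $N$.*

**Proof** Let $V\supseteq N$ be the open set on which $\nabla u+\nabla v$ is admissible. Choose smooth functions $\chi_i\ge0$, $i\geq1$, with compact supports in $V$ which are locally finite in $U$, such that $\sum\chi_i\le1$ with equality on $N$.

By compactness there are $\eta_i>0$ such that every vector within $\eta_i$ of $\nabla u(x)+s\nabla v(x)$ is admissible at $x$, whenever $x\in\operatorname{supp}\chi_i$ and $s\in[0,1]$. Take $\delta_i\in(0,1]$ with $\delta_i\sup|\nabla\chi_i|\le2^{-i}\eta_i$, and put $\tilde u=u+\sum\delta_i\chi_i\tanh(v/\delta_i)$. Then $|\tilde u-u|\le1$ and

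$$\nabla\tilde u=\nabla u+\Big(\sum\chi_i\tanh'(v/\delta_i)\Big)\nabla v+\sum\delta_i\tanh(v/\delta_i)\nabla\chi_i .$$

The coefficient of $\nabla v$ lies in $[0,1]$ and equals $1$ on $N$. The last sum vanishes on $N$. At any $x$, its norm is at most the largest $\eta_i$ with $x\in\operatorname{supp}\chi_i$. Outside all these supports, $\nabla\tilde u=\nabla u$. The conclusions follow. □

**Proof of Theorem 3.1** Along a trajectory as in (ii) we have $\langle\dot x,c-x\rangle\ge f(x)>0$. Hence the trajectory is bounded and $\int_0^\infty f(x(t))\,dt<\infty$. Since $f(x(t))$ decreases, it tends to $0$. This gives (i).

Assume (i). The function $d_C$ is $C^1$ outside $C$, and its gradient points away from the nearest point of $C$. Thus $(d_C\circ\gamma)'<0$. So $\gamma$ is a bounded injective immersion. Since it leaves every compact subset of $U$, it is a proper embedding into $U$. Let $\Gamma$ be its image, and let $F=\sum\varepsilon_jh_j$ be as in the proof of Lemma 2.2.

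*Step 1.* We construct a smooth $q\ge0$ with zero set $M$, increasing along rays from the points of $C$, such that $(q\circ\gamma)'<0$.

Given $T>0$, fix $a$ strictly between $d_C(\gamma(T+1))$ and $d_C(\gamma(T))$. A sufficiently fine mollification $d$ of $d_C$ is smooth and convex, and satisfies:

- $d<a$ on $C$ and on $\gamma([T+1,\infty))$;
- $d>a$ on $\gamma([0,T])$;
- $(d\circ\gamma)'<0$ on $[0,T+1]$.

Put $q_T=\sigma(d-a)\,\tau(\lambda F-1)$, with $\lambda$ so large that the second factor equals $1$ on $\gamma([0,T+1])$. Then $q_T$ vanishes on $M$ and increases along rays from the points of $C$. Also $(q_T\circ\gamma)'\le0$, with strict inequality on $[0,T]$.

Each $h_j\circ\gamma$ vanishes after some time $T_j\ge j$, because the support of $h_j$ is at positive distance from $M$. For large $A_j$, the derivative of $h_j+A_jq_{T_j}$ along $\gamma$ is therefore nonpositive everywhere and negative on $[0,T_j]$. A series of these functions with small positive coefficients gives $q$.

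*Step 2.* On $U$ put $u=2\log F+\Phi(q)$, where $\Phi$ is smooth and increasing on $(0,\infty)$. Then $\langle\nabla u(x),x-c\rangle\ge2$, so $\nabla u$ is admissible. Define

$$\xi(\gamma(t))=\frac{(u\circ\gamma)'(t)}{|\gamma'(t)|^2}\,\gamma'(t).$$

The map $q\circ\gamma$ is a diffeomorphism of $[0,\infty)$ onto $(0,q(\gamma(0))]$. By taking $\Phi'$ large, we can therefore make $-(u\circ\gamma)'$ exceed any prescribed continuous function of $t$. By (i) and the compactness of $C$, we can thus arrange that $\xi$ is an admissible negative multiple of $\gamma'$ along all of $\Gamma$. The vector $\nu(t)=\xi(\gamma(t))-\nabla u(\gamma(t))$ is orthogonal to $\gamma'(t)$.

*Step 3.* By Lemma 2.1, choose $x_j$ with $\ell_j(x_j)=0$ and $0<d_M(x_j)<1/j$. Since $n\ge2$, the set $\Gamma$ has measure zero. Moving $x_j$ slightly and adjusting $\ell_j$ by a small constant, we may assume that the $x_j$ are distinct and lie off $\Gamma$, with (2) still valid. Let $\xi(x_j)$ be a large positive multiple of $\nabla\ell_j$. By (2) it is admissible at $x_j$.

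The set $N=\Gamma\cup\{x_j\}$ is closed in $U$, and the $x_j$ are isolated in it. We claim that there is a smooth $v$ on $U$ with $v=0$ and $\nabla v=\xi-\nabla u$ on $N$. Near $x_j$ take an affine function. Near a point of $\Gamma$ take $\langle\nu(\pi(x)),x-\gamma(\pi(x))\rangle$, where $\pi$ is a smooth local left inverse of $\gamma$, and $\gamma,\nu$ are extended slightly past $t=0$. These local functions vanish on $N$, so a partition of unity joins them without changing their gradients on $N$.

Apply Lemma 3.1, and set $f_0=e^{\tilde u}$ on $U$ and $f_0=0$ on $M$. Locally $f_0=O(F^2)$, so $f_0$ is continuous. Admissibility gives $f_0\in\mathcal S(C,M)$. Lemma 2.3 now yields a smooth $f\in\mathcal S(C,M)$ whose gradient on $N$ is a positive multiple of $\xi$.

For $z\in Z_j$ we have $\langle\nabla f(x_j),z-x_j\rangle>0$, so $SOL(f)=C$. The trajectory starting at $\gamma(0)$ follows $\Gamma$. It covers all of $\Gamma$, since $\nabla f\ne0$ there. By uniqueness of solutions, it cannot reach the critical set $M$ in finite time. This proves (ii). □

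The next result says what the solution set alone implies about convergence. Its two "if" parts are known facts about Fejér monotonicity, compare [18].

**Corollary 3.1** *Let $C\subseteq\mathbb R^n$, $n\ge2$, be nonempty, compact and convex. Consider all trajectories of all smooth $f$ with $SOL(f)=C$. They all have finite length if and only if $\dim C=n$. They all converge if and only if $\dim C\ge n-1$.*

**Proof** If $C$ contains the ball with centre $c$ and radius $\delta$, then $2\delta|\dot x|\le-\frac{d}{dt}|x-c|^2$, so the length is finite. In general, all cluster points of a trajectory have the same distances to the points of $C$. If $\dim C\ge n-1$, there are at most two such points. The cluster set is connected, so the trajectory converges.

If $\dim C=n-1$, choose coordinates with $C\subseteq\{x_1\ge1,\ x_2=0\}$, and take

$$\gamma(t)=(1+t)^{-1}(-3,\sin t,0,\dots,0),\qquad M=\operatorname{conv}(C\cup\{0\}).$$

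Then $\langle\gamma',c-\gamma\rangle\ge(1+t)^{-2}$ for $c\in C$, and $\gamma$ has infinite length.

If $\dim C\le n-2$, choose coordinates with $C\subseteq\{x_1=x_2=0\}$. Take the nonconvergent curve $\gamma(t)=(1+e^{-t})(\cos t,\sin t,0,\dots,0)$, and let $M$ be the convex hull of $C$ and the limit circle.

In both cases $\gamma$ avoids $M$ and satisfies (i). Condition (b) holds because $M$ is bounded, so Theorem 3.1 applies. □

## 4 The case of a star-convex function of two variables

Theorem 3.1 concerns a single trajectory and ignores its speed. We now ask how quickly length can accumulate, and whether discrete methods behave in the same way. Standard energy estimates give an upper bound. Related bounds for convex functions are in [19].

**Proposition 4.1** *Let $f\ge0$ be smooth on $\mathbb R^n$ and star-convex at $c$. The length of a trajectory up to time $T$ is $o(\sqrt{\log T})$. If $\nabla f$ is $L$-Lipschitz and $0<\alpha\le1/L$, the first $k$ steps of $x_{k+1}=x_k-\alpha\nabla f(x_k)$ have total length $o(\sqrt{\log k})$.*

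**Proof** Integration by parts and star-convexity give

$$\int_0^\infty t|\dot x|^2dt\le\int_0^\infty f(x(t))\,dt\le\tfrac12|x(0)-c|^2 .$$

For $1\le S\le T$, the length on $[S,T]$ is at most $(\int_S^\infty t|\dot x|^2dt)^{1/2}\sqrt{\log T}$. Taking $S$ large proves the first claim.

For the iteration, $|x_{k+1}-x_k|^2\le2\alpha(f(x_k)-f(x_{k+1}))$. Hence $|x_{k+1}-c|^2\le|x_k-c|^2-2\alpha f(x_{k+1})$. It follows that $\sum k|x_{k+1}-x_k|^2\le2\alpha\sum f(x_k)<\infty$, and we conclude in the same way. □

To show that the exponent $1/2$ is optimal, fix $p>2$ and $b>1/(p-2)$. In polar coordinates, for $r>1$, put

$$w=(r-1)^{-b},\qquad\psi=w-\theta,\qquad H=2+w-\sin\psi,\qquad f=r\,e^{-H^p}, \tag{3}$$

and put $f=0$ on the closed unit disc $B$. The spiral phase is borrowed from the Mexican hat [13]. Here it is arranged so that $f/r$ never decreases along a ray from the origin.

As $r\downarrow1$, every derivative of $\log f$ is bounded by a power of $w$, while $f\le re^{-w^p}$. Thus $f$ is smooth. As $r\to\infty$, we have $f\to\infty$ and $\nabla^2f=O(1/r)$. Consequently $\nabla f$ has a Lipschitz constant $L$, and for some constant $K$,

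$$|\nabla^2f|\le Kf^{3/4}\quad\text{on }\mathbb R^2 . \tag{4}$$

Let $W=b\,w^{1+1/b}=-dw/dr$, and let $e_r,e_\theta$ be the polar frame. For $r>1$,

$$\nabla f=pH^{p-1}f\,G,\qquad G=\Big(W(1-\cos\psi)+\frac1{rpH^{p-1}}\Big)e_r-\frac{\cos\psi}{r}\,e_\theta . \tag{5}$$

In particular $\langle\nabla f(x),x\rangle\ge f(x)$. So $f$ is star-convex at $0$, and its set of critical points is $GM(f)=B$.

Since $\nabla\psi=-We_r-e_\theta/r$, we have

$$D:=-\langle\nabla\psi,G\rangle=W^2(1-\cos\psi)+\frac{W}{rpH^{p-1}}-\frac{\cos\psi}{r^2}.$$

The middle term tends to $0$ as $r\downarrow1$, because $1+1/b<p-1$. Hence, as $r\downarrow1$,

$$D=-1+o(1)\ \text{ if }\operatorname{dist}(\psi,2\pi\mathbb Z)\le W^{-2},\qquad D\ge W^2\ \text{ if }\cos\psi\le0 . \tag{6}$$

Near the circle we also have, uniformly in $\theta$,

$$|G|\ge\tfrac14,\qquad|G|+|\nabla\psi|=O(W),\qquad|\nabla G|+|\nabla^2\psi|=O(W^2). \tag{7}$$

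Put $\rho=W^{-4}$. Since $\rho=o(r-1)$, points within $O(\rho(x))$ of a point $x\notin B$ near the circle also lie outside $B$. At these points $w$, $W$ and $\rho$ equal $1+o(1)$ times their values at $x$.

**Lemma 4.1** *Let $|z_k|>1$, $|z_k|\to1$ and $z_{k+1}=z_k-a_k\nabla f(y_k)$, where $a_k\ge0$ and*

$$|y_k-z_k|+|z_{k+1}-z_k|=O(\rho(z_k)).$$

*Then the polar angle, followed continuously along the polygon through the $z_k$ for large $k$, satisfies $\theta_k=w(z_k)+O(1)$. The cluster set of $(z_k)$ is the unit circle.*

**Proof** By (5), for large $k$ we have $z_{k+1}-z_k=-s_kG(y_k)$ with $s_k\ge0$. Put $\psi_k=w(z_k)-\theta_k$. With $W$ and $\rho$ evaluated at $z_k$, the mean value theorem and (7) give

$$\psi_{k+1}-\psi_k=s_k\big(D(z_k)+O(W^3\rho)\big)=s_k\big(D(z_k)+o(1)\big),\qquad|\psi_{k+1}-\psi_k|=O(W^{-3}).$$

For large $k$ and any integer $j$, the inequality $\psi_k\le2\pi j$ therefore implies $\psi_{k+1}\le2\pi j$. Indeed, within $W^{-2}$ of $2\pi j$ the increment is nonpositive by (6), and farther away it is too small to cross. Similarly, the second part of (6) shows that $\psi_k\ge(2j+1)\pi$ implies $\psi_{k+1}\ge(2j+1)\pi$.

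Thus $(\psi_k)$ is bounded. So $\theta_k\to\infty$ with increments tending to $0$, which gives the last assertion. □

**Theorem 4.1** *For the function (3), $SOL(f)=\{0\}$ and $\ker GM(f)=GM(f)=B$. Start any of the following at any point outside $B$:*

- *the flow $\dot x=-\nabla f(x)$;*
- *gradient descent with a constant step $0<\alpha<1/L$;*
- *the extragradient method $x_{k+1}=x_k-\alpha\nabla f(x_k-\alpha\nabla f(x_k))$ with $0<\alpha\le1/(4L)$.*

*Then the cluster set is the whole unit circle, and the length up to time, or iteration, $t$ is at least $(1+o(1))(\log t)^{1/p}$. Hence the exponent $1/2$ in Proposition 4.1 cannot be lowered, even in the plane.*

**Proof** A trajectory starting outside $B$ stays outside $B$ by uniqueness. As in the proof of Theorem 3.1, it satisfies $r\to1$. Since $\dot\psi=pH^{p-1}fD$, relation (6) shows that eventually $\psi$ cannot cross an even multiple of $\pi$ upwards, nor an odd multiple downwards. Thus $\theta=w+O(1)$, and the cluster set is the circle. Any $c\in SOL(f)$ is equidistant from all cluster points, so $SOL(f)=\{0\}$.

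Next, $\frac d{dt}(1/f)=|\nabla\log f|^2$. Near the circle this quantity lies between $1/4$ and a fixed power of $\log(1/f)$. Integrating, and using the monotonicity of $f(x(t))$, gives $\log(1/f(x(t)))\sim\log t$. Since $\log(1/f)\sim w^p$, we get $\theta\sim(\log t)^{1/p}$. Outside $B$, length is at least the change of the angle.

For both discrete methods, the Lipschitz bound on $\nabla f$ gives, for $x_k\notin B$,

$$L|x_{k+1}-x_k|<|\nabla f(x_k)|,\qquad\tfrac\alpha2|\nabla f(x_k)|^2\le f(x_k)-f(x_{k+1})\le2\alpha|\nabla f(x_k)|^2 .$$

The first inequality gives $\nabla f(x_{k+1})\ne0$, so the iterates stay outside $B$. The second, together with coercivity and $|\nabla f|\ge f/r$, gives $f(x_k)\to0$ and $|x_k|\to1$. Since $|\nabla f|=o(\rho)$, Lemma 4.1 applies with $z_k=x_k$.

Finally, $|\nabla f|^2=o(f)$, so $f(x_{k+1})/f(x_k)\to1$. Hence $1/f(x_{k+1})-1/f(x_k)$ lies between two positive constant multiples of $|\nabla\log f(x_k)|^2$. The length estimate follows as for the flow. □

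For convex functions with Lipschitz gradient and a minimizer, the iterates of Nesterov's method converge [20, 21]. Star-convexity at one point does not suffice.

**Theorem 4.2** *Take $p=10$ and $b=1$ in (3), and let $0<\alpha\le1/L$. For every $x_0=x_1\notin B$ sufficiently close to $B$, the iterates*

$$y_k=x_k+\beta_k(x_k-x_{k-1}),\qquad x_{k+1}=y_k-\alpha\nabla f(y_k),\qquad\beta_k=\frac{k-1}{k+2}\quad(k\ge1)$$

*have the whole unit circle as their cluster set.*

**Proof** Here $\rho=w^{-8}$. Put $v_k=x_k-x_{k-1}$ and $\mathcal E_k=\alpha f(x_k)+\frac12|v_k|^2$. Let $L_k$ be the maximum of $|\nabla^2f|$ on $[x_k,y_k]$. We have $v_{k+1}=\beta_kv_k-\alpha\nabla f(y_k)$, and

$$f(x_{k+1})\le f(y_k)-\tfrac\alpha2|\nabla f(y_k)|^2,\qquad f(y_k)\le f(x_k)+\beta_k\langle\nabla f(y_k),v_k\rangle+\tfrac12L_k\beta_k^2|v_k|^2 .$$

Combining these relations gives

$$\mathcal E_{k+1}\le\alpha f(x_k)+\tfrac12(1+\alpha L_k)\beta_k^2|v_k|^2 . \tag{8}$$

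On $[x_k,y_k]$ we have $f\le2f(x_k)+L|v_k|^2$, because $|\nabla f|^2\le2Lf$. By (4), $\alpha L_k\le K'\mathcal E_k^{3/4}$, where $K'$ depends only on $f$ and $\alpha$.

We prove by induction over $m=1,2,4,\dots$ that

$$x_m\notin B,\qquad\mathcal E_m\le\mathcal E_1,\qquad m^2\mathcal E_m\le\rho(x_m)^2 . \tag{9}$$

For $m=1$ this holds because $f=o(\rho^2)$. Assume it for $m$, and write $\rho,w$ for the values at $x_m$. Since $f(x_m)\le f(x_1)$, choosing $x_1$ close to $B$ makes $w$ as large as needed, uniformly in $m$.

Let $m\le k<2m$. If $\mathcal E_k\le\mathcal E_m$, then $\alpha L_k\le K'(\rho/m)^{3/2}\le1/m\le1-\beta_k$. Since $(2-\beta_k)\beta_k\le1$, inequality (8) yields

$$\mathcal E_{k+1}\le\beta_k\mathcal E_k+(1-\beta_k)\alpha f(x_k)\le\mathcal E_k . \tag{10}$$

So (10) holds for all these $k$. For $m\le k\le2m$ we obtain $|v_k|\le2\rho/m$, and $x_k,y_k$ lie within $4\rho$ of $x_m$. In particular they lie outside $B$.

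Put $e=G(x_m)/|G(x_m)|$. By (5) and (7), $\langle\nabla f(y_k),e\rangle\ge w^9f(y_k)\ge w^9f(x_{k+1})$ for $m\le k<2m$. The vector

$$\alpha\sum_{k=m}^{2m-1}\nabla f(y_k)=v_m-v_{2m}-\sum_{k=m}^{2m-1}(1-\beta_k)v_k$$

has norm at most $10\rho/m$. Therefore $m\alpha\sum_{k=m+1}^{2m}f(x_k)\le10\rho w^{-9}=o(\rho^2)$. By (9), also $m\alpha f(x_m)\le\rho\sqrt{\alpha f(x_m)}=o(\rho^2)$. Moreover,

$$\prod_{k=m}^{2m-1}\beta_k=\frac{m^2-1}{2(4m^2-1)}\le\frac18,\qquad1-\beta_k\le\frac3m .$$

Iterating (10), we get

$$(2m)^2\mathcal E_{2m}\le\tfrac12m^2\mathcal E_m+12m\alpha\sum_{k=m}^{2m-1}f(x_k)\le\big(\tfrac12+o(1)\big)\rho^2\le\rho(x_{2m})^2 .$$

This completes the induction. In particular $f(x_k)\to0$ and $|x_k|\to1$.

Now put $z_k=x_k+\frac{k-1}2v_k$. A direct calculation gives $z_{k+1}=z_k-\frac{k+2}2\alpha\nabla f(y_k)$. For $m\le k<2m$, the points $x_k,y_k,z_k,z_{k+1}$ all lie within $4\rho(x_m)$ of $x_m$. Thus Lemma 4.1 applies and $x_k-z_k\to0$, which proves the theorem. □
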